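# A Tight Memory–Sample Trade-off for Online Separable Topic Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many documents an online algorithm with $s$ bits of memory needs to discover separable topics over a vocabulary of $W\ge s$ words. For two topics that differ on a constant fraction of the vocabulary, with a simplicial constant of order $\gamma$, the answer is $W^3/(s^2\gamma^2)$. This holds for listing the novel words and for estimating the topic matrix. When $s\ge\gamma^2W\ln^2W$, it holds even for naming a single novel word, an answer of only $\log_2W$ bits. The usual reduction from communication complexity falls short of this bound by a factor $W/s$. Our proof gains that factor by charging the memory twice: for what it brings to a block of documents and for what it takes away. The matching algorithm projects the word co-occurrence matrix along one learned sparse direction.

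## I. Introduction

A topic model explains a text corpus through a few distributions over the vocabulary, called topics. It is *separable* if each topic has a *novel* word, one that no other topic uses. Under mild conditions on the prior, separable topics can be learned in polynomial time [1]–[3]. We ask how much memory this takes when documents arrive one at a time.

We use the notation of Ding, Ishwar and Saligrama [1]. There are $M$ documents of $N$ words each, and the $K$ topics are the columns of a $W\times K$ matrix $\boldsymbol\beta$. A document is produced by drawing topic weights $\boldsymbol\theta$ from a prior and then $N$ independent words from $\boldsymbol{\beta\theta}$. Novel words give the extreme rows of the normalized word co-occurrence matrix $\mathbf E$, and the algorithm of [1] finds them by projecting all rows along $P$ random directions. As observed in [1, Sec. IV-C], this can be done online by storing only the $WP$ projection values.

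That memory is at least linear in $W$, although $K$ novel words fit in $K\log_2W$ bits. We find the price, in documents, of reducing it. Informally, our result is the following.

**Theorem 1.** *Consider the two-topic models of Definition 1, whose simplicial constant is of order $\gamma$, and one-pass algorithms with $s$ bits of memory, where $\ln(W/\gamma)\lesssim s\lesssim W$. Up to logarithmic factors,*
$$M\asymp\frac{W}{\gamma^2}\Big(\frac Ws\Big)^2$$
*documents are **necessary and sufficient** to list the novel words or to estimate $\boldsymbol\beta$. If $s\ge\gamma^2W\ln^2W$, the same is true for finding **one** novel word, even when each topic has exactly one.*

On these models the sufficient sample size in [1, Thm. 3] is at least of order $W^7/\gamma^2$. Theorem 1 lowers it to nearly $W/\gamma^2$ with about $W$ bits of memory. It also shows that the memory cannot be lowered further for free: dividing it by a factor multiplies the number of documents by the square of that factor.

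Sec. II discusses earlier work. Sec. III defines the models and explains the trade-off geometrically. Sec. IV gives the lower bounds and Sec. V the algorithm. All proofs are in the appendix.

## II. Related Work

Provable algorithms for separable topic models appear in [1]–[3], and a distributed version in [4]. Minimax rates without a memory constraint were obtained in [5], [6]. We know of no earlier memory–sample lower bound for topic discovery.

The closest lower bounds concern the search for a hidden signal with limited memory. They include the hide-and-seek problem of Shamir [7], distributed data processing inequalities [8], the correlation problem of Dagan and Shamir [9], and recent multi-pass bounds for planted structures [10]. If the topic preferences of the common words are revealed, finding a novel word becomes a hide-and-seek problem. The method of [7]–[9] then gives a bound of order $W^2/(s\gamma^2)$. The further factor $W/s$ is the cost of having to remember those preferences.

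A second line of work shows that a small-memory algorithm cannot tell a stream of local constraints from noise [11], [12]. Such arguments cannot go much beyond $W^2/\gamma^2$ here, since that many documents reveal the correlation of a fixed pair of words. Our bounds reach $W^3/\gamma^2$ up to logarithms. Lower bounds for streaming PCA such as [13] concern adversarial streams and memory above the dimension.

We borrow several ideas. The sub-Gaussian change of measure in Lemma 2 follows [14], [15]. The proof of Theorem 3 combines the epochs of Borodin and Cook [16], a second-order bound of the kind used in [11], and moment-matched priors [17]. Our algorithm uses the noisy power method [18]. It learns a small reference set first, as Yun, Lelarge and Proutière [19] do when whole columns of an adjacency matrix are streamed.

## III. Topic Models, Memory Constraints, and the Geometric Intuition

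**Notation:** Throughout, $N\ge2$ is fixed and $W$ is a sufficiently large multiple of $4$. The positive constants $c,C$ depend only on $N$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm.

### A. A Class of Separable Models

**Definition 1.** A model in $\mathcal M(W,\gamma)$ has two topics, a Dirichlet$(\alpha,\alpha)$ prior with $\gamma=1/(2\alpha+1)$, and
$$\beta_{w,1}=\frac{1+u_w}{W},\qquad\beta_{w,2}=\frac{1-u_w}{W}.$$
Here $\sum_wu_w=0$ and $\sum_wu_w^2\ge W/8$. Both $+1$ and $-1$ occur among the $u_w$, and all other values lie in $[-\frac12,\frac12]$.

The novel words are those with $|u_w|=1$. Two given positions of a document hold the words $(w,w')$ with probability
$$\frac{1+\gamma u_wu_{w'}}{W^2},\tag{1}$$
so $\mathbf E=\mathbf{11}^\top+\gamma\mathbf{uu}^\top$. These models meet all the assumptions of [1], with $\eta=1/W$, $b\le3/4$, $q_\wedge=1/2$, simplicial constant $2\sqrt2\gamma$ and affine-independence constant $2\gamma$.

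We put $\Lambda=\ln(W/\gamma)$ and assume $\binom N2\gamma\le1$, which is no restriction when $N=2$.

### B. Online Algorithms

An algorithm with memory $s$ keeps a state in $\{0,1\}^s$. The next state is an arbitrary function of the current state, the current document, the time, and a random string independent of the data. The time and the random string are not charged to memory. A $p$-pass algorithm reads the same documents $p$ times in the same order.

We consider three tasks, each to be solved with probability at least $2/3$.

- **Find:** name one novel word at the end of the stream.
- **List:** write down all the novel words and no others.
- **Estimate:** write down all rows of $\boldsymbol\beta$ with entrywise error below $1/(4W)$, up to a swap of the columns.

The last two answers may not fit in memory, so they go to a write-only tape, in any order. After each document the algorithm may append up to $W$ items, determined by its state, the time and the random string. An algorithm for Estimate also solves List, because a word is novel exactly when its estimated row has an entry below $1/(4W)$.

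### C. Reduction to Word Pairs

Call a sample from (1) a *pair with parameter $\gamma$*.

**Lemma 1.** *Without knowing $\mathbf u$, one can generate an $N$-word document exactly from $\lfloor N/2\rfloor$ independent pairs with parameter $\binom N2\gamma$.*

The simulation takes $O(\ln W)$ extra bits. For $s\ge\Lambda$ it therefore suffices to prove lower bounds for streams of pairs.

### D. Geometric Intuition

The rows of $\mathbf E$ lie on a segment parallel to $\mathbf u$, with the novel words at its ends. Projecting row $w$ along a unit vector $\mathbf d$ gives the signal $\gamma u_w\langle\mathbf u,\mathbf d\rangle$. With $m$ documents, the noise is of order $W/\sqrt m$.

Memory limits this procedure in two ways. If the signs of $\mathbf u$ are random, a direction described by $s$ bits has $\langle\mathbf u,\mathbf d\rangle^2\lesssim s$, so testing a row takes about $W^2/(s\gamma^2)$ documents. Also, only about $s$ rows can be tested at once, so $W/s$ batches are needed. The next section shows that these two costs multiply for arbitrary algorithms.

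## IV. Algorithm-Independent Lower Bounds

### A. Finding One Novel Word

**Theorem 2.** *Let $\gamma\le1/(C\ln W)$, $s\ge\Lambda$ and $ps\le W$. Suppose a $p$-pass algorithm with memory $s$ solves Find on every model in $\mathcal M(W,\gamma)$ that has exactly one novel word per topic. If $p=1$, then*
$$M\ge\frac{c\,W^3}{\gamma^2\,s\,(s+\gamma^2W\ln^2W)}.\tag{2}$$
*For every $p$,*
$$M\ge\frac{c\,W^3}{\gamma^2(ps)^2\,(1+\gamma^2W\ln^2W)}.\tag{3}$$

For $s\ge\gamma^2W\ln^2W$, the bound (2) is $cW^3/(s^2\gamma^2)$, with no logarithmic loss. For $\gamma\le W^{-1/2}$, the bound (3) shows that polylogarithmically many passes save only a polylogarithmic factor.

In the hard instance, half of the words lean toward one topic or the other according to hidden random signs $\mathbf x$. The other half are candidates, all neutral except for one planted pair of novel words. We cut the stream into blocks that are slightly too short to reveal $\mathbf x$. The next lemma bounds the evidence that a block can pass on, summed over all candidates.

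**Lemma 2.** *Let $\mu$ be a distribution of $(x_0,\dots,x_n)\in\{\pm1\}^{n+1}$, and let $\mathcal R_1,\dots,\mathcal R_n$ be disjoint finite sets. Give each of their elements $t$ an address $b_t\in\{0,\dots,n\}$, a weight $|\kappa_t|\le\kappa$, and an independent standard Gaussian $Z_t$. Let $Q$ be the law of $\mathbf Z$, and let*
$$\phi_j(\mathbf x,\mathbf Z)=\psi_j\Big(\sum_{t\in\mathcal R_j}\kappa_tZ_tx_{b_t}\Big),$$
*where $\psi_j$ is $2$-Lipschitz and $\mathbb E_Q\phi_j=0$. Put $\Gamma=\max_j\big\|(\mathbb E_\mu x_{b_t}x_{b_{t'}})_{t,t'\in\mathcal R_j}\big\|$. Then, for every event $A$ with $Q(A)>0$,*
$$\sum_j\mathbb E_\mu\big[(\mathbb E_Q[\phi_j\mid A])^2\big]\le8\kappa^2\,\Gamma\,\ln\frac1{Q(A)}.$$

The state that leaves the block controls $\ln(1/Q(A))$. The state that enters it controls $\Gamma$, through the following lemma.

**Lemma 3.** *Let $\pi(\mathbf x)\propto\exp(\mathbf x^\top\mathbf J\mathbf x/2)$ on $\{\pm1\}^n$, with $\mathbf J$ symmetric and $\|\mathbf J\|\le1/4$. Every distribution $\mu\le e^L\pi$ satisfies $\|\mathbb E_\mu\mathbf{xx}^\top\|\le8L+3$.*

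### B. Listing the Novel Words and Estimating the Topics

For the two longer answers, no relation between $s$ and $\gamma^2W$ is needed.

**Theorem 3.** *Let $\Lambda\le s\le W/C$. A one-pass algorithm with memory $s$ that solves List or Estimate on $\mathcal M(W,\gamma)$ needs*
$$M\ge\frac{c\,W^3}{s^2\gamma^2\ln^2W}.$$

**More Topics:** Both theorems extend to every $K\ge2$, with the tasks referring to the first two topics. Add $K-2$ known topics on new words. Under a symmetric Dirichlet prior, $\theta_1/(\theta_1+\theta_2)$ has the two-topic law and is independent of $(\theta_3,\dots,\theta_K)$. A document of the larger model can therefore be generated from one document of the smaller.

## V. Algorithm and Analysis

The algorithm keeps a set $\mathcal S$ of $k=\lfloor s/(C_1\Lambda)\rfloor$ reference words and a direction $\mathbf z\in[-1,1]^{\mathcal S}$. Let $m=\lceil C_2W^2\ln W/(\gamma^2k)\rceil$, where $C_1,C_2$ are large constants.

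For a set $\mathcal B$ of at most $k$ words, Project$(\mathcal B)$ reads $m$ new documents. From their first two words $(w_1,w_2)$ it computes, for each $w\in\mathcal B$,
$$y_w=\frac{W^2}{\gamma mk}\sum_{\text{documents}}\mathbb I\{w_1=w,\ w_2\in\mathcal S\}\,z_{w_2}-\frac1{\gamma k}\sum_{w'\in\mathcal S}z_{w'}.$$
A *sweep* applies Project to each of $\lceil W/k\rceil$ sets that partition the vocabulary.

**Algorithm 1** (Learned Sparse Projection)

1. Choose $\mathcal S$ and $\mathbf z\in\{\pm1\}^{\mathcal S}$ uniformly at random.
2. Repeat $\lceil\log_2W\rceil$ times: run Project$(\mathcal S)$ and set $\mathbf z=\mathbf y/\|\mathbf y\|_\infty$, rounded toward zero to multiples of $1/W$.
3. Make one sweep and keep $\hat a=\max_w|y_w|$.
4. Make a second sweep and put $\hat u_w=y_w/\hat a$. Output the row $(1+\hat u_w,\,1-\hat u_w)/W$, and declare $w$ novel if $|\hat u_w|>3/4$.

**Theorem 4.** *For $C\Lambda\le s\le W$, Algorithm 1 solves Find, List and Estimate on $\mathcal M(W,\gamma)$ in one pass, with $s$ bits of memory and*
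$$M\le\frac{C\Lambda^3W^3}{s^2\gamma^2}.$$

**Computational Efficiency:** Each document takes two dictionary lookups and at most one counter update.

Theorems 2, 3 and 4 together give Theorem 1.

## VI. Conclusion and Discussion

Below linear memory, online separable topic discovery pays a factor $(W/s)^2$ in documents. In particular, the linear memory of the online scheme in [1] is necessary, up to logarithms, for a nearly optimal sample size.

Some gaps remain. Our bound for Find is tight up to logarithms only when $s\gtrsim\gamma^2W$, and we have not proved the cubic law for Find at constant $\gamma$. There, a stored word pair is already informative once the hidden signs are known, and the proof of Theorem 2 counts that information even if the algorithm never learns the relevant signs. We also do not know the best dependence on the number of passes. Finally, the matching upper bound is proved only for the class of Definition 1.

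## Appendix

### A. Standard Facts

**(F1)** [20, Thm. 5.5] If $F$ is a centered $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{rF}\le e^{r^2\lambda^2/2}$ for all $r$. By Jensen's inequality, $\mathbb E[F\mid A]\le\lambda\sqrt{2\ln(1/\Pr A)}$.

**(F2)** [21, Thm. 1] Under a measure on $\{\pm1\}^n$ proportional to $\exp(\mathbf x^\top\mathbf J\mathbf x/2+\mathbf h^\top\mathbf x)$ with $0\preceq\mathbf J\prec\mathbf I$, every function $f$ satisfies
$$(1-\|\mathbf J\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\mathbf x_{-i}).$$

**(F3)** [22, Thms. 5.1.1 and 6.1.1] Let $\mathbf S$ be a sum of independent symmetric $d\times d$ matrices of norm at most $R$. If they are positive semidefinite, then $\mathbb E\|\mathbf S\|\le2\|\mathbb E\mathbf S\|+R\ln d$. If they are centered, then
$$\Pr(\|\mathbf S\|\ge r)\le2d\exp\Big(\frac{-r^2}{2\|\mathbb E\mathbf S^2\|+2Rr/3}\Big).$$

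**(F4)** (Hanson–Wright [23]) There is an absolute constant $c_1>0$ with the following property. If $\mathbf v$ has independent centered coordinates in $[-1,1]$ and $\|\mathbf B\|_F\le1$, then $\mathbb E\exp\big(c_1(\mathbf v^\top\mathbf B\mathbf v-\mathbb E\mathbf v^\top\mathbf B\mathbf v)\big)\le2$.

**(F5)** Let $V$ take at most $2^b$ values, with $b\ge1$, and let $L=-\ln\Pr(V\mid Y)$. A union bound gives $\Pr(L>b\ln2+r\mid Y)\le e^{-r}$. Hence $\mathbb E[L\mid Y]\le Cb$ and $\mathbb E[L^2\mid Y]\le Cb^2$. The law of any variable given $(V,Y)$ is at most $e^L$ times its law given $Y$.

### B. Proof of Lemma 1

Let $\vartheta=\theta_1-\theta_2$ and $\gamma'=\binom N2\gamma$. The variable $\vartheta$ is symmetric, and
$$\frac{\mathbb E\vartheta^{2i+2}}{\mathbb E\vartheta^{2i}}=\frac{2i+1}{2\alpha+2i+1}\le(2i+1)\gamma.$$
A document $(w_1,\dots,w_N)$ has probability
$$W^{-N}\sum_{S\subseteq[N],\ |S|\text{ even}}\mathbb E\vartheta^{|S|}\prod_{l\in S}u_{w_l}.\tag{4}$$

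Draw an integer $D\in\{0,\dots,\lfloor N/2\rfloor\}$. Take $D$ pairs and $N-2D$ uniform words, and shuffle all $N$ words. The result has the law (4) with $\mathbb E\vartheta^{2i}$ replaced by $\gamma'^i\,\mathbb E\binom Di/\binom N{2i}$. So we need
$$\mathbb E\binom Di=g_i:=\binom N{2i}\frac{\mathbb E\vartheta^{2i}}{\gamma'^i}.$$
Binomial inversion gives $\Pr(D=d)=\sum_{i\ge d}(-1)^{i-d}\binom idg_i$, and these numbers sum to $g_0=1$. The moment ratio above implies $(i+1)g_{i+1}\le g_i$. The terms of each alternating sum are thus nonincreasing in size, so each sum is nonnegative. ∎

### C. Proof of Lemma 2

Put $h_j(\mathbf x)=\mathbb E_Q[\phi_j\mid A]$ and $H=\sum_j\mathbb E_\mu h_j^2$. The function
$$F(\mathbf Z)=\sum_j\mathbb E_\mu[h_j(\mathbf x)\phi_j(\mathbf x,\mathbf Z)]$$
has $\mathbb E_QF=0$ and $\mathbb E_Q[F\mid A]=H$.

For $t\in\mathcal R_j$ we have $\partial_tF=\kappa_t\mathbb E_\mu[h_j\psi_j'x_{b_t}]$ almost everywhere. The Gram matrix of $(x_{b_t})_{t\in\mathcal R_j}$ in $L^2(\mu)$ has norm at most $\Gamma$. Therefore every function $g$ satisfies
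$$\sum_{t\in\mathcal R_j}(\mathbb E_\mu[g\,x_{b_t}])^2\le\Gamma\,\mathbb E_\mu g^2.$$
Taking $g=h_j\psi_j'$ and summing over $j$ gives $\|\nabla F\|^2\le4\kappa^2\Gamma H$. By (F1), $H^2\le8\kappa^2\Gamma H\ln(1/Q(A))$. ∎

### D. Proof of Lemma 3

Adding $\mathbf I/4$ to $\mathbf J$ leaves $\pi$ unchanged and moves the spectrum into $[0,1/2]$. Let $X=\mathbf d^\top\mathbf x$ for a unit vector $\mathbf d$. By (F2), $X$ has variance at most $2$ under every linear tilt of $\pi$. By symmetry, $\mathbb E_\pi X=0$. Hence $\mathbb E_\pi e^{rX}\le e^{r^2}$.

With an independent standard Gaussian $G$,
$$\mathbb E_\pi e^{X^2/8}=\mathbb E\,\mathbb E_\pi e^{GX/2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
Jensen's inequality now gives $\mathbb E_\mu X^2\le8\ln(\sqrt2\,e^L)\le8L+3$. ∎

### E. Proof of Theorem 2

By Lemma 1 we may take the documents to be pairs.

**Step 1: The instance.** Let $n=W/4$. Name the words $(i,\pm)$, with *index* $i\in[2n]$, and set $u_{(i,\pm)}=\pm v_i$. By (1), a document then consists of

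- a uniform ordered pair of indices $(i,i')$;
- the product $\sigma$ of its two signs, which has mean $\gamma v_iv_{i'}$;
- the first sign, which is uniform and independent of the rest.

Call the indices $i\le n$ *common* and the others *candidates*. Draw $\mathbf x$ uniformly from $\{\pm1\}^n$ and set $v_i=x_i/2$ for common $i$. Under $P_j$, candidate $j$ has $v_j=1$ and all other candidates have value $0$. This model lies in $\mathcal M(W,\gamma)$, and its only novel words are $(j,\pm)$. Under the reference measure $P_0$, all candidates have value $0$.

By averaging, fix the random string so that the algorithm names the index $j$ with probability at least $2/3$ for uniform $(\mathbf x,j)$.

Let $c_0$ be a small absolute constant. The hypothesis lets us assume $\gamma\ln W\le c_0$. Put
$$m=\Big\lfloor\frac{c_0W}{\gamma^2\ln W}\Big\rfloor,$$
and pad the stream to $B=\lceil M/m\rceil$ blocks of $m$ documents. We may assume $B\le W^3$, since otherwise both bounds hold.

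**Step 2: Records.** Put $x_0=1$. A document is a *record* of candidate $j$ if its indices are $j$ and a common index $b$, or $j$ twice. Its address is $b$ in the first case and $0$ in the second.

Under $P_j$, a record $t$ of $j$ has $\mathbb E\sigma_t=\lambda_tx_{b_t}$, with $\lambda_t\in\{\gamma/2,\gamma\}$. We realize $\sigma_t$ as the sign of a unit-variance Gaussian $Z_t$. Its mean is $\kappa_tx_{b_t}$ under $P_j$, for a suitable $0<\kappa_t\le2\gamma$, and is $0$ under the other measures.

Write a block as $(Y,\mathbf Z)$, where $\mathbf Z$ collects these Gaussians. The variable $Y$ contains all indices, all first signs, and the sign products of the documents that are not records. The law of $(\mathbf x,Y)$ is the same under every measure. With $\mathcal R_j$ the set of records of $j$ in the block, the likelihood ratio of $P_j$ to $P_0$ for the block is
$$\rho_j=\exp\Big(\sum_{t\in\mathcal R_j}\kappa_tZ_tx_{b_t}-\frac{\nu_j}2\Big),\qquad\nu_j=\sum_{t\in\mathcal R_j}\kappa_t^2.$$

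**Step 3: Clipping.** Clip $\rho_j-1$ to $[-\frac14,\frac14]$ and subtract its $P_0$-mean given $(\mathbf x,Y)$. That mean depends only on $\nu_j$. Call the result $\phi_j$. Then $|\phi_j|\le1/2$ and, given $Y$, the function $\phi_j$ has the form required in Lemma 2.

Let $\tilde P_j$ be the measure under which each block has likelihood ratio $1+\phi_j$. By a Chernoff bound, $|\mathcal R_j|\le C(m/n+\ln W)$ except with probability $W^{-4}$. In that case $\nu_j\le Cc_0/\ln W$. For small $c_0$, the Gaussian tail bound then gives, conditionally on $(\mathbf x,Y)$,
$$\mathbb E_0|\rho_j-1-\phi_j|\le2\,\mathbb E_0\big(|\rho_j-1|-\tfrac14\big)_+\le2\sqrt{(e^{\nu_j}-1)\,P_0\big(|\rho_j-1|>\tfrac14\big)}\le W^{-4}.$$
Summing over blocks,
$$\operatorname{TV}(P_j,\tilde P_j)\le2BW^{-4}\le2/W.\tag{5}$$

**Step 4: Splitting over blocks.** Let $T$ list the states at all block boundaries in all passes. Let $T_\ell$ list the $2p$ states that enter and leave block $\ell$.

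Fixing $T$ imposes a separate condition on each block: it must carry each entering state to the corresponding leaving state. For block $\ell$, this condition depends only on $T_\ell$. The blocks are independent given $\mathbf x$, so
$$\frac{\tilde P_j(\mathbf x,T)}{P_0(\mathbf x,T)}=\prod_\ell(1+f_{j\ell}),\qquad f_{j\ell}=\mathbb E_0[\phi_j^{(\ell)}\mid\mathbf x,T_\ell].$$
We have $\mathbb E_0f_{j\ell}=0$, and $-\ln(1+f)\le-f+f^2$ for $|f|\le1/2$. Hence
$$D_j:=\operatorname{KL}\big(P_0(\mathbf x,T)\,\big\|\,\tilde P_j(\mathbf x,T)\big)\le\sum_\ell\mathbb E_0f_{j\ell}^2.\tag{6}$$

**Step 5: One block.** Fix $\ell$ and work under $P_0$. A value of $T_\ell$ is the intersection of two events: one of the form $\{\mathbf Z\in A\}$, with $A$ determined by $Y$ and that value, and one concerning only the other blocks. Given $Y$, the vector $\mathbf Z$ is standard Gaussian and independent of $\mathbf x$ and the other blocks.

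It follows that $\mathbf x$ and $\mathbf Z$ are independent given $(Y,T_\ell)$. The conditional law of $\mathbf Z$ is $Q(\cdot\mid A)$. Call that of $\mathbf x$ $\mu$. Jensen's inequality and Lemma 2 give
$$\sum_j\mathbb E_0f_{j\ell}^2\le32\gamma^2\,\mathbb E_0\Big[\Gamma\ln\frac1{Q(A)}\Big].\tag{7}$$

Let $\pi_Y$ be the law of $\mathbf x$ given $Y$, and let $L=-\ln P_0(T_\ell\mid Y)$. Then $\mu\le e^L\pi_Y$ and $\ln(1/Q(A))\le L$.

Only documents with two distinct common indices affect $\pi_Y$. Thus $\pi_Y(\mathbf x)\propto\exp(\mathbf x^\top\mathbf J\mathbf x/2)$, where
$$\mathbf J=\operatorname{artanh}(\gamma/4)\sum\sigma\,(\mathbf e_i\mathbf e_{i'}^\top+\mathbf e_{i'}\mathbf e_i^\top)$$
and the sum is over those documents. Given $\mathbf x$, the sum has mean of norm at most $\gamma m/n$ and matrix variance at most $m/n$. By (F3), except with probability $W^{-4}$,
$$\|\mathbf J\|\le\gamma\Big(\frac{\gamma m}n+C\sqrt{\frac{m\ln W}n}+C\ln W\Big)\le\frac14,$$
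provided $c_0$ is small.

Let $\boldsymbol\Sigma=(\mathbb E_\mu x_bx_{b'})_{0\le b,b'\le n}$. By Lemma 3,
$$\|\boldsymbol\Sigma\|\le8L+4+(n+1)\,\mathbb I\{\|\mathbf J\|>1/4\}.\tag{8}$$
The columns $\mathbf g_b$ of $\boldsymbol\Sigma^{1/2}$ are unit vectors with $\sum_b\mathbf g_b\mathbf g_b^\top=\boldsymbol\Sigma$, and
$$\Gamma=\Big\|\bigoplus_j\sum_{t\in\mathcal R_j}\mathbf g_{b_t}\mathbf g_{b_t}^\top\Big\|.\tag{9}$$

**Step 6: One pass.** Let $p=1$ and let $V$ be the entering state. Then $\mu(\mathbf x)\propto\pi_Y(\mathbf x)P_0(V\mid\mathbf x)$. So $\mu$ is determined by $V$ and by the positions and contents of the documents with two common indices.

Condition on those. The index pairs of the remaining documents are independent and uniform over $3n^2$ possibilities. The matrix in (9) is then a sum of independent positive semidefinite matrices of norm at most $1$, and its mean has norm at most $m\|\boldsymbol\Sigma\|/n^2$. By (F3), (8) and (F5),
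$$\mathbb E_0\Gamma\le C\Big(\frac{ms}{W^2}+\ln W\Big).$$
Given $(V,Y)$, the number $\Gamma$ is fixed. The conditional mean of $\ln(1/Q(A))$ is the entropy of the leaving state, which is at most $s$. Therefore
$$\mathbb E_0\Big[\Gamma\ln\frac1{Q(A)}\Big]\le Cs\Big(\frac{ms}{W^2}+\ln W\Big).\tag{10}$$

**Step 7: Several passes.** Let $\Delta\le m$ be the largest number of records in the block that share both candidate and address. It is a function of $Y$, and (F3) for diagonal matrices gives $\mathbb E_0\Delta\le C(m/W^2+\ln W)$. By (9), $\Gamma\le\Delta\|\boldsymbol\Sigma\|$. Using (8) and (F5),
$$\mathbb E_0\Big[\Gamma\ln\frac1{Q(A)}\Big]\le C(ps)^2\,\mathbb E_0\Delta+\frac{Cmn\,ps}{W^4}\le C(ps)^2\Big(\frac m{W^2}+\ln W\Big).\tag{11}$$

**Step 8: Conclusion.** The answer is a function of $T$. Under $P_0$ it equals a uniformly chosen candidate with probability at most $1/n$. By (5) and Pinsker's inequality,
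$$\frac23\le\frac1n+\frac2W+\sqrt{\frac1{2n}\sum_jD_j},$$
so $\sum_jD_j\ge n/2$.

Combine this with (6), (7), and either (10) or (11), using $\ln W\le Cm\gamma^2\ln^2W/W$. We obtain (2) and (3) with $Bm$ in place of $M$. Both right-hand sides are at least $cW/\gamma^2\ge2m$, and $M\ge Bm-m$. This proves the theorem. ∎

### F. Proof of Theorem 3

It suffices to treat List on a stream of pairs, with $M\le W^3/\gamma^2$.

**Step 1: The instance.** Use words $(i,\pm)$ with $u_{(i,\pm)}=\pm v_i$ as before, for $i\in[W/2]$. Independently for each $i$, draw a fair bit $\zeta_i$ and then $v_i$ as follows.

- If $\zeta_i=1$, let $v_i=\pm1/2$ with equal probabilities.
- If $\zeta_i=0$, let $v_i=\pm1$ with probability $1/8$ each, and $v_i=0$ otherwise.

For every value of $\boldsymbol\zeta$,
$$\mathbb E[\mathbf v\mid\boldsymbol\zeta]=\mathbf 0,\qquad\mathbb E[\mathbf{vv}^\top\mid\boldsymbol\zeta]=\mathbf I/4.\tag{12}$$
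With probability $1-o(1)$, the model lies in $\mathcal M(W,\gamma)$ and at least $W/20$ indices carry novel words. Every such index has $\zeta_i=0$. Fix the random string so that, with probability at least $0.6$, these properties hold and the algorithm is correct.

**Step 2: A short epoch.** The time, the state, and a position in the list currently being appended can be encoded in $s_0\le Cs$ bits. Put $k=4s_0+4$ and $R=\lfloor W/(20k)\rfloor\ge1$.

Cut the output into consecutive epochs, ending each as soon as it contains $k$ distinct indices. On the event of Step 1 there are at least $R$ complete epochs. At most a tenth of the first $R$ last longer than $\tau=\lfloor10M/R\rfloor$ documents. So there is a fixed epoch number for which, with probability at least $1/2$, the epoch writes $k$ distinct indices with $\zeta_i=0$ within $\tau$ documents.

This epoch starts at a stopping time, which we take to be $M$ if it never starts. Extend the stream beyond $M$ if necessary. Given $\mathbf v$, the next documents $X_1,\dots,X_\tau$ are independent pairs, independent of the past.

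Let $V_0$ be the $s_0$-bit configuration at the start of the epoch. Let $V_t$ consist of $V_0$, the state after $X_t$, and the indices written so far in the epoch. Then $V_t$ is a function of $(V_{t-1},X_t)$ and has at most $Ck\ln W$ bits.

**Step 3: Information required.** We measure mutual information in nats. The event that $V_\tau$ lists $k$ indices, all with $\zeta_i=0$, has probability at least $1/2$. If $V_\tau$ and $\boldsymbol\zeta$ were independent, it would have probability at most $2^{-k}$. By data processing, $I(\boldsymbol\zeta;V_\tau)\ge(k/2-1)\ln2$. Since $I(\boldsymbol\zeta;V_0)\le s_0\ln2$, the chain rule gives
$$\sum_{t=1}^\tau I(\boldsymbol\zeta;X_t\mid V_{t-1})\ge\frac k4\ln2.\tag{13}$$

**Step 4: Information supplied.** Let $P_*$ be the law of a document whose sign product has mean $\gamma/4$ on repeated indices and mean $0$ otherwise. Given $(\boldsymbol\zeta,V_{t-1})$, the indices of $X_t$ are uniform and its sign product has mean $\gamma\,\mathbb E[v_iv_{i'}\mid\boldsymbol\zeta,V_{t-1}]$. Bounding the divergence from $P_*$ by the $\chi^2$-divergence,
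$$I(\boldsymbol\zeta;X_t\mid V_{t-1})\le\frac{C\gamma^2}{W^2}\,\mathbb E\,\big\|\mathbb E[\mathbf{vv}^\top\mid\boldsymbol\zeta,V_{t-1}]-\mathbf I/4\big\|_F^2.$$

Let $L=-\ln\Pr(V_{t-1}\mid\boldsymbol\zeta)$. By (12), (F4), (F5) and Jensen's inequality, the matrix inside the norm has inner product at most $(L+\ln2)/c_1$ with every $\mathbf B$ of unit Frobenius norm. The same number therefore bounds its Frobenius norm. By (F5), each term of (13) is at most $C\gamma^2k^2\ln^2W/W^2$.

Hence $\tau\ge cW^2/(\gamma^2k\ln^2W)$, and
$$M\ge\frac{\tau R}{10}\ge\frac{cW^3}{\gamma^2s^2\ln^2W}.\qquad∎$$

### G. Proof of Theorem 4

**Resources.** Each stored word, coordinate of $\mathbf z$ and counter takes $O(\Lambda)$ bits. The total is at most $s$ when $C_1$ is large. Since $W/k\ge C_1\Lambda$, the number of documents is
$$m\big(\lceil\log_2W\rceil+2\lceil W/k\rceil\big)\le\frac{CmW}k\le\frac{C\Lambda^3W^3}{s^2\gamma^2}.$$

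**Concentration.** Put $\epsilon=10^{-3}$ and $a=k^{-1}\sum_{w\in\mathcal S}u_wz_w$. Condition on everything before a call of Project. By (1), $\mathbb Ey_w=au_w$.

Up to an additive constant, $y_w$ is a sum of independent terms. Each has size at most $1/(C_2\ln W)$, and their total variance is at most $2/(C_2\ln W)$. For $k^{-1}\sum_{w\in\mathcal S}u_wy_w$, both bounds are smaller by a factor $k$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every call satisfies
$$|y_w-au_w|\le\epsilon\quad(w\in\mathcal B),\tag{14}$$
and every call in Step 2 also satisfies
$$\Big|\frac1k\sum_{w\in\mathcal S}u_w(y_w-au_w)\Big|\le\frac\epsilon{\sqrt k}.\tag{15}$$

**Initialization.** By Hoeffding's inequality for sampling without replacement, $k^{-1}\sum_{w\in\mathcal S}u_w^2\ge1/16$ except with probability $e^{-k/128}$. Given this, the Berry–Esseen theorem shows that initially $|a|\ge32\epsilon/\sqrt k$, except with probability $0.11+O(k^{-1/2})$. The hypothesis $s\ge C\Lambda$ makes $k$ large, so all these events hold together with probability at least $2/3$.

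**Growth.** Suppose $|a|\ge32\epsilon/\sqrt k$. By (14) and (15), one iteration of Step 2 replaces $a$ by $a'$ with
$$|a'|\ge\frac{|a|/16-\epsilon/\sqrt k}{|a|+\epsilon}-\frac1W\ge\frac{|a|}{32(|a|+\epsilon)}-\frac1W\ge\min\Big\{2|a|,\frac1{100}\Big\}.$$
So the assumption persists, and $|a|\ge1/100$ at the end of Step 2.

**Output.** Since $\max_w|u_w|=1$, (14) gives $\big|\hat a-|a|\big|\le\epsilon$. In the second sweep, therefore,
$$|\hat u_w-\operatorname{sign}(a)\,u_w|\le\frac{2\epsilon}{|a|-\epsilon}\le\frac29<\frac14.$$
The rows have the required accuracy, and $|\hat u_w|>3/4$ exactly for the novel words. Keeping one of them in memory solves Find. ∎
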